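# Generic global convergence of Newton's method under a relaxed nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone Newton algorithm of Yu and Pu does not modify the Hessian, and it bounds neither the length of the direction nor its angle with the gradient. We ask how much nonmonotonicity makes it converge. Add a summable tolerance $\eta_k\ge0$ to the acceptance test. If $\sum\eta_k^{2/3}=\infty$, then in every dimension and for a generic $C^3$ objective, every bounded run converges to a stationary point. The exponent is sharp, under a parameter restriction that covers the monotone Armijo rule and the values used by Yu and Pu. Any tolerance $O(k^{-p})$ with $p>3/2$ then allows convergence to a nonstationary point, from suitable starting points, for an open set of coercive polynomials in sufficiently many variables.

*MSC:* 65K05; 90C30

*Keywords:* Unconstrained optimization; Nonmonotone line search; Newton's method; Generic global convergence

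## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f\in C^3$ has gradient $g$ and Hessian $H$. A line search method generates $x_{k+1}=x_k+\alpha_kd_k$, and we write $f_k,g_k,H_k$ for the values at $x_k$.

The convergence theory of the nonmonotone search of Grippo et al. [5], in the general form of Sun et al. [13], uses two hypotheses:

$$-g_k^Td_k/\|d_k\|\ge\varphi(\|g_k\|), \tag{2}$$

$$\|d_k\|\le c_1\|g_k\|, \tag{3}$$

where $\varphi$ is a forcing function. Yu and Pu [14] removed (3) by comparing trial values with the larger of $f_k$ and a weighted mean of recent values. Accordingly, their Newton algorithm has no test on the length of $d_k$. But near a singular Hessian nothing in that algorithm enforces (2), so their convergence theorem does not cover it.

Singular Hessians are a real obstacle. Byrd et al. [2] gave conditions under which a line search Newton method cannot converge to a nonstationary point. Mascarenhas [9,10] and Jarre and Toint [6] constructed objectives on which it fails. The usual remedy is to change the direction, as in [11]. Reversing uphill Newton directions, which [14] also does, has recently been advocated by Shea and Schmidt [12].

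We ask whether nonmonotonicity can replace (2) as well. We keep the directions of [14] and add a summable tolerance $\eta_k$ to the reference value. Such tolerances go back to Li and Fukushima [8]. The analyses for minimization that we know, such as [4], assume well-behaved directions and show that a tolerance does not destroy convergence. Here the tolerance is what produces convergence.

* If $\sum\eta_k^{2/3}=\infty$, then for generic $f$ in any dimension, every bounded run converges to a stationary point. No starting points are excluded (Theorem 1).
* If $\eta_k=O(k^{-p})$ with $p>3/2$ and the parameters satisfy (8) below, this conclusion fails on an open set of polynomials in high dimension (Theorem 2). This includes $\eta_k=(k+1)^{-2}$ and $\eta_k=0$.

To our knowledge, no earlier result gives generic convergence from every starting point for these directions in all dimensions.

The exponent arises as follows. In a failing run the steps lie almost in the kernel of the Hessian, and the tolerance keeps their lengths above a multiple of $\eta_k^{1/3}$. We show that for generic $f$ the squared lengths of such steps have a finite sum.

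Section 2 states the rule and the algorithm. Section 3 proves convergence, Section 4 proves sharpness, and Section 5 concludes.

## 2. Relaxed nonmonotone rule

Fix an integer $M\ge1$ and constants $\lambda\in(0,1]$, $c>0$ and $\gamma,\sigma\in(0,1)$. At iteration $k$ choose $1\le m(k)\le\min[k+1,M]$ and weights $\lambda_{kr}\ge\lambda$, $0\le r<m(k)$, with sum one. (The proof of [14, Lemma 1] also uses this bound for $r=0$.) Put

$$R_k=\max\Big[f_k,\ \sum_{r=0}^{m(k)-1}\lambda_{kr}f_{k-r}\Big].$$

**Algorithm model 1**

*Step 1.* If $g_k=0$, stop.

*Step 2.* If $H_k$ is nonsingular and $|g_k^TH_k^{-1}g_k|\ge c\|g_k\|^2$, take $d_k=\pm H_k^{-1}g_k$ with $g_k^Td_k<0$. Otherwise take $d_k=-g_k$.

*Step 3.* Let $\alpha_k$ be the first $\alpha$ among $1,\sigma,\sigma^2,\dots$ with

$$f(x_k+\alpha d_k)\le R_k+\eta_k+\gamma\alpha g_k^Td_k. \tag{4}$$

*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and return to Step 1.

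The case $\eta_k=0$ contains Algorithm model 1 of [14], run with stopping tolerance zero.

**Assumption 1.** $\eta_k\ge0$ and $\sum\eta_k<\infty$.

This is assumed throughout. It gives $f_k\le f_0+\sum\eta_i$, so all runs are bounded if $f$ is coercive.

We now describe the objectives to be used. Let $\mathcal P_D$ be the space of polynomials of degree at most $D$ on $\mathbb R^n$. For a symmetric matrix $A$, let $T(x)[A]$ be the vector with components $\sum_{j,l}\partial_i\partial_j\partial_lf(x)A_{jl}$. Put

$$N(x)=\{u:\ H(x)u=0,\ g(x)^Tu=0\},$$

and let $\mathcal A(x)$ be the set of nonzero positive semidefinite matrices with range in $N(x)$.

**Definition 1.** A *link* is a pair $(z,z')$ with $0\ne z'-z\in N(z)$ and $f(z)=f(z')$. A *drift arc* is a smooth arc $x(\theta)$ in a set $\{f=\text{const}\}$, together with smooth $A(\theta)\in\mathcal A(x(\theta))$ of constant rank, such that

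$$H(x)\dot x=T(x)[A]\ne0.$$

**Definition 2.** A polynomial $f$ is *regular* if:

* (R1) its stationary points are nondegenerate, and $g$ takes each value finitely often;
* (R2) $T(x)[A]\ne0$ for all $x$ and all $A\in\mathcal A(x)$;
* (R3) there are no $n$ consecutive links $(z_0,z_1),\dots,(z_{n-1},z_n)$;
* (R4) there is no drift arc.

## 3. Global convergence

Write $s_k=x_{k+1}-x_k$ and $\delta_k=-g_k^Ts_k$. The letter $C$ denotes constants independent of $k$. The first lemma is a variant of [14, Lemma 1].

**Lemma 1.** *In a bounded infinite run, $f_k$ converges and $\delta_k\to0$.*

**Proof.** Let $\tilde f_k=f_k+\sum_{i\ge k}\eta_i$ and $F_k=\max\{\tilde f_{k-r}:0\le r<\min[k+1,M]\}$. By (4),

$$\tilde f_{k+1}\le\lambda\tilde f_k+(1-\lambda)F_k-\gamma\delta_k.$$

Hence $F_k$ decreases to a finite limit. Induction on $j$ gives $\tilde f_{k+j}\le F_k-\lambda^j(F_k-\tilde f_k)$, and so $\lambda^M(F_k-\tilde f_k)\le F_k-F_{k+M}\to0$. Thus $f_k$ converges, and $\gamma\delta_k\le F_k-\tilde f_{k+1}\to0$. □

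**Lemma 2.** *If $D\ge n^2+n+4$, then almost every $f\in\mathcal P_D$ is regular.*

**Proof.** We use the dimension count behind Thom's transversality theorem. Suppose a system of independent linear conditions on $f$ depends smoothly on parameters, and there are fewer parameters than conditions. The polynomials that satisfy it for some parameter value form the image of a manifold of dimension less than $\dim\mathcal P_D$, hence a null set.

(R1) The equations $g(x)=0$ and $H(x)u=0$, with $\|u\|=1$, are $2n$ conditions with $2n-1$ parameters. Next, for almost every $f$ the partial derivatives of its part of degree $D$ have no common nonzero complex root, since their resultant is nonzero for $\sum x_i^D$. The complex fibers of $g$ are then compact affine varieties, hence finite.

(R2) Positive semidefinite matrices of rank $j$ and trace one depend on $nj-j(j-1)/2-1$ parameters, and $x$ adds $n$. The equations $H(x)A=0$ and $T(x)[A]=0$ are $nj-j(j-1)/2+n$ independent conditions.

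(R3) Since $D\ge3n+2$, values, gradients and Hessians can be prescribed freely at $n+1$ distinct points. A chain of $n$ links through distinct points thus imposes $n(n+2)$ conditions with $n(n+1)$ parameters. A chain with a repeated point contains a cycle through $l\le n$ distinct points. This imposes at least $l(n+1)$ conditions with $ln$ parameters.

(R4) Consider a drift arc with $A$ of rank $j$. Since $H\dot x\ne0$, the vector $\dot x$ is not in the range of $A$. The definition is invariant under affine changes of coordinates, so we may arrange

$$x(0)=0,\qquad \dot x(0)=e_n,\qquad A(0)=e_1e_1^T+\dots+e_je_j^T,\qquad j<n.$$

The coordinate system costs $n^2+n$ parameters. Parametrize the arc by its last coordinate and rescale $A$ accordingly. Write $A=V\Gamma V^T$, where $\Gamma$ is symmetric and $V=(V_1,\dots,V_j)$ has top block $I_j$. The free entries of $\dot x,V,\Gamma$ are

$$\nu=n-1+j(n-j)+j(j+1)/2$$

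functions, and their values at $0$ are fixed.

The following $\nu+1$ functions are constant along the arc:

$$f,\qquad g^TV_a\ \ (a\le j),\qquad e_i^THV_a\ \ (a\le j,\ a\le i<n),\qquad e_i^T(T[A]-H\dot x)\ \ (i<n).$$

Their $l$th derivatives at $\theta=0$ are linear differential operators applied to $f$ at $0$. The symbols of their highest-order parts are $\xi_n^l$ times, respectively,

$$1,\qquad \xi_a,\qquad \xi_i\xi_a,\qquad \xi_i(\xi_1^2+\dots+\xi_j^2).$$

These factors are linearly independent and do not involve $\xi_n$. Take $l=1,\dots,r$ with $r=n^2+n+1$. As $r+3\le D$, we obtain $(\nu+1)r$ independent conditions on $f$. They depend only on the coordinate system and the first $r$ derivatives of the $\nu$ free functions. That makes $n^2+n+\nu r<(\nu+1)r$ parameters. □

The next lemma is the main step. It uses the following standard facts on semialgebraic sets [1]. Closure preserves dimension. Families of nonempty sets have semialgebraic selections. Sets and maps are smooth outside a subset of lower dimension. A subset of a manifold has lower dimension if and only if its interior is empty.

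**Lemma 3.** *Let $f$ be a regular polynomial and $K$ a closed ball of diameter $\Delta$. There is $\varepsilon>0$ with the following property. Suppose $\|h-f\|_{C^3(K)}<\varepsilon$, and points $z_0,\dots,z_l\in K$ with steps $s_k=z_{k+1}-z_k\neq0$ satisfy*

$$\|\nabla^2h(z_k)s_k\|\le\varepsilon\|s_k\|^2,\qquad|\nabla h(z_k)^Ts_k|\le\varepsilon\|s_k\|,\qquad|h(z_{k+1})-h(z_0)|\le\varepsilon \tag{5}$$

*for all $k<l$. Then $\sum\|s_k\|^2\le n\Delta^2$.*

**Proof.** Suppose there is a counterexample for each $\varepsilon=1/i$. Assign to $z_k$ the time $\theta_k=\frac12\sum_{r<k}\|s_r\|^2$, and cut each chain when its time first exceeds $n\Delta^2/2$. Along a subsequence, the finite sets $\{(\theta_k,z_k)\}$ converge in the Hausdorff metric to a compact set $\Gamma$. Its projection $\Theta$ on the time axis satisfies

$$0\in\Theta,\qquad\max\Theta\ge n\Delta^2/2,$$

and $f$ is constant on its projection to $K$.

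Below, $g,H,T$ refer to $f$. With $u_k=s_k/\|s_k\|$, condition (5) and Taylor's formula give $\|H(z_k)u_k\|+|g(z_k)^Tu_k|=O(1/i)$ and

$$\frac{\nabla h(z_{k+1})-\nabla h(z_k)}{\theta_{k+1}-\theta_k}=T(z_k)[u_ku_k^T]+O(1/i+\|s_k\|). \tag{6}$$

In particular, $\|g(z)-g(z')\|\le C|\theta-\theta'|$ for $(\theta,z),(\theta',z')\in\Gamma$.

*(a) $\Gamma$ is the graph of a continuous map $x:\Theta\to K$.* Suppose $(\theta,z),(\theta,z')\in\Gamma$ with $z\ne z'$. Their approximants are joined by pieces of chain whose durations tend to zero, and hence so do their longest steps. For every $0<\rho<\|z-z'\|$ we therefore find $(\theta,z'')\in\Gamma$ with $\|z''-z\|=\rho$. All these points have gradient $g(z)$, contrary to (R1). Continuity follows from compactness of $\Gamma$.

*(b) Each gap $(\theta,\theta')$ of $\Theta$ gives a link $(x(\theta),x(\theta'))$, and $\theta'-\theta\le\Delta^2/2$.* Take the step whose time interval contains the midpoint of the gap. Its end times tend to $\theta$ and $\theta'$. Now pass to the limit in (5).

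*(c) Difference quotients.* Put

$$\mathcal C(x)=\{T(x)[A]:A\in\mathcal A(x),\ \operatorname{tr}A=1\}.$$

This set is compact and convex, and $0\notin\mathcal C(x)$ by (R2). If $i\to\infty$ and $\theta_k,\theta_{k+1}\to\theta$, then $z_k\to x(\theta)$, $s_k\to0$, and every limit point of $u_k$ lies in $N(x(\theta))$. So every limit point of the quotients (6) lies in $\mathcal C(x(\theta))$. Quotients over several consecutive steps are convex combinations of the quotients (6). Hence, at a nonisolated point $\theta\in\Theta$,

$$\operatorname{dist}\Big(\frac{g(x(\theta'))-g(x(\theta))}{\theta'-\theta},\ \mathcal C(x(\theta))\Big)\to0\qquad(\theta'\to\theta,\ \theta'\in\Theta). \tag{7}$$

*(d) $\Theta$ is countable.* Otherwise it has a nonempty perfect subset $P$. Consider the semialgebraic sets $X\subset\{f=f(x(0))\}$ that contain $x(P')$ for some nonempty relatively open $P'\subset P$. Choose one of least dimension $d$.

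If $Y\subset X$ is semialgebraic of lower dimension, then $\{\theta\in P':x(\theta)\notin\overline Y\}$ is relatively open, and it is nonempty by minimality. We may therefore delete $\overline Y$ from $X$. In this way we make $X$ a smooth $d$-dimensional submanifold. We can also make $g|_X$ an immersion, because by (R1) and the rank theorem the set where it is not one has empty interior.

Let $\theta\in P'$, and let $\theta'\to\theta$ within $P'$. The immersion property gives $\|x(\theta')-x(\theta)\|=O(|\theta'-\theta|)$. The difference quotients of $x$ thus have a limit point $v$ tangent to $X$, and $H(x(\theta))v\in\mathcal C(x(\theta))$ by (7). So the semialgebraic set

$$X'=\{x\in X:\ H(x)v\in\mathcal C(x)\text{ for some }v\text{ tangent to }X\text{ at }x\}$$

contains $x(P')$. By minimality it has dimension $d$. On a nonempty open subset of $X$ we can then select $v(x)$ and a corresponding $A(x)$ smoothly, with $A$ of constant rank. An integral curve of $v$ is a drift arc, contrary to (R4).

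*(e) Conclusion.* If $\Theta$ were infinite, its accumulation points would form a nonempty countable compact set, which has an isolated point $\theta^*$. On one side of $\theta^*$ the nearby points of $\Theta$ would form an infinite monotone sequence. By (b) this gives arbitrarily many consecutive links, contrary to (R3). So $\Theta$ is finite. By (b) and (R3) it has at most $n-1$ gaps, whence $\max\Theta\le(n-1)\Delta^2/2$. This is a contradiction. □

**Theorem 1.** *For every $n$ and every closed ball $K\subset\mathbb R^n$ there is a set $\mathcal O_K\subset C^3(\mathbb R^n)$, independent of the parameters of the algorithm, with these properties.*

1. *$\mathcal O_K$ is open and dense with respect to $\|\cdot\|_{C^3(K)}$ and contains all regular polynomials.*
2. *If $f\in\mathcal O_K$, Assumption 1 holds and $\sum\eta_k^{2/3}=\infty$, then every run contained in $K$ stops at or converges to a stationary point.*

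*In particular, for such $\eta_k$ the conclusion holds for all bounded runs for almost every $f\in\mathcal P_D$, $D\ge n^2+n+4$. It also does so for a residual set of $f\in C^r(\mathbb R^n)$, $3\le r\le\infty$, in the topology of locally uniform convergence of derivatives.*

**Proof.** Let $\mathcal O_K$ be the union, over all regular polynomials, of the neighborhoods given by Lemma 3. Shrink each so that its members have only nondegenerate stationary points in $K$. Polynomials are dense in $C^r(K)$, so Lemma 2 gives part 1. The final assertions follow from parts 1 and 2 by exhausting $\mathbb R^n$ with balls.

Let $f\in\mathcal O_K$ and consider an infinite run in $K$. Step 2 gives

$$\delta_k\ge\min[c,1]\,\alpha_k\|g_k\|^2.$$

Since $R_k+\eta_k\ge f_k$, the usual Armijo estimate shows that, for each $L$, the step $\alpha_k$ is bounded away from zero over the iterations with $\|d_k\|\le L\|g_k\|$.

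*Case 1: $\inf\|g_k\|>0$.* Then $\alpha_k\le C\delta_k\to0$ by Lemma 1. Hence, for large $k$, the direction is not $-g_k$ and the trial step $s_k/\sigma$ was rejected. We have $H_ks_k=\pm\alpha_kg_k$, so the rejection and Taylor's formula give

$$\eta_k+\frac{1-\gamma}{\sigma}\,\delta_k\le\frac{\alpha_k\delta_k}{2\sigma^2}+C\|s_k\|^3.$$

Thus $\eta_k+\delta_k\le C\|s_k\|^3$ for large $k$. It follows that

$$\|H_ks_k\|\le C\delta_k\le C\delta_k^{1/3}\|s_k\|^2,\qquad|g_k^Ts_k|\le C\delta_k^{2/3}\|s_k\|.$$

By Lemma 1, a tail of the run satisfies (5) with $h=f$. Lemma 3 gives $\sum\|s_k\|^2<\infty$. Then $\sum\eta_k^{2/3}<\infty$, so this case does not occur.

*Case 2: the run has a stationary limit point $x^*$.* This point is nondegenerate. For $x_k$ in a small ball $U$ about it, $\|d_k\|\le L\|g_k\|$, and $\|g_k\|$ is comparable to $\|x_k-x^*\|$. Therefore

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|\le C\delta_k^{1/2}.$$

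Since $\delta_k\to0$, the run eventually stays in $U$ and converges to $x^*$. □

**Remark.** The tolerance can be supplied by the weights themselves. Replace $R_k+\eta_k$ in (4) by the mean

$$(1-\epsilon_k)f_k+\epsilon_kf_0,\qquad \epsilon_k=(k+1)^{-3/2}.$$

This is (4) with $M=1$ and $\eta_k=\epsilon_k(f_0-f_k)$. For $k\ge1$ we have $f_0-f_k\ge(f_0-f_1)\prod_{i\ge1}(1-\epsilon_i)>0$. In a bounded run $\eta_k$ is thus comparable to $\epsilon_k$, and Theorem 1 applies.

## 4. Sharpness of the exponent

In this section $\eta_k=O(k^{-p})$ with $p>3/2$, and

$$(M-1)\gamma<(1-\gamma)(\sigma^{-3}-\sigma^{-1}). \tag{8}$$

Condition (8) always holds for $M=1$. For the values $\gamma=10^{-3}$ and $\sigma=1/2$ of [14], it holds for $M\le5994$.

By (8), we can fix $\kappa$ slightly above $3/(4(1-\gamma))$ and a small $\varepsilon>0$ so that

$$(1-\gamma)(\kappa-\varepsilon)>\tfrac34+\varepsilon, \tag{9}$$

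$$(\tfrac34-\varepsilon)\sigma^{-3}>(1-\gamma)(\kappa+\varepsilon)\sigma^{-1}+(M-1)(\kappa-\tfrac34+2\varepsilon)+\varepsilon. \tag{10}$$

Fix an integer $q\ge1$ such that $a=q/(2q-1)$ satisfies $3a\le p$, and put $N=48q$. Note that $1/2<a\le1$.

We shall construct runs that go around a shrinking triangle with steps of order $k^{-a}$. Periodic patterns also underlie the examples of [9]. Here the pattern must shrink slowly and survive all small perturbations of $f$.

### 4.1. A model function

Write $x=(\tau,y)$ with $\tau\in\mathbb R^2=\mathbb C$. Where $f_{yy}$ is nonsingular, put

$$W=-f_{yy}^{-1}f_{y\tau},\qquad Vt=(t,Wt),\qquad S=V^THV.$$

Thus $Vt$ is the direction with $\tau$-component $t$ along which $f_y$ has zero derivative, and $HVt=(St,0)$. We call $x\mapsto x+V(x)t$ a *move*.

Let $I(f,x)$ be the Taylor polynomial of degree $N$, in $(t_1,\dots,t_N)$, of the change in $f$ after $N$ successive moves from $x$. It is a discrete analogue of a truncated Chen–Fliess series [3]. It depends smoothly on the derivatives of $f$ at $x$ of order at most $N+1$. It lies in a finite-dimensional space that does not depend on $\dim y$.

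Put $\psi(\tau)=\frac16\operatorname{Re}\tau^3$ and $\vartheta=y_1-|\tau|^2$. Our model is

$$f^0=y_2+\psi(\tau)-\frac{\vartheta^{q+1}}{2(q+1)}+y_3\vartheta+y_4\Big(y_2+\psi(\tau)-\frac\kappa3\vartheta^q|\tau|^2\Big).$$

The matrix $f^0_{yy}(0)$ is nonsingular. Along $Vt$, the derivatives of $f^0_{y_3}=\vartheta$, of $f^0_{y_2}=1+y_4$, and of $f^0_{y_4}$ and $f^0_{y_1}$ vanish. Hence a move

* replaces $\vartheta$ by $\vartheta-|t|^2$;
* fixes $y_4$, and fixes $y_3$ if $y_4=0$;
* adds $\frac23\kappa\vartheta^q\operatorname{Re}(\bar\tau t)-\psi'(\tau)t$ to $y_2$.

At points with $y_3=y_4=0$ we obtain

$$f^0(x+Vt)-f^0(x)=\tfrac23\kappa\vartheta^q\operatorname{Re}(\bar\tau t)+\tfrac12\big(\vartheta^q|t|^2+\operatorname{Re}(\tau t^2)\big)+\psi(t)+O(|t|^4). \tag{11}$$

The triangle has vertices $\zeta_k=e^{2\pi i/9}e^{-2\pi ik/3}$ and sides $u_k=\zeta_{k+1}-\zeta_k$. Direct calculation gives

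$$\zeta_ku_k^2=-3,\qquad\psi(u_k)=\tfrac34,\qquad\operatorname{Re}(\bar\zeta_ku_k)=-\tfrac32,\qquad|\zeta_k-u_k|^2=7. \tag{12}$$

Additional variables make the value $I(f^0,0)$ stable.

**Lemma 4.** *For all large $n$ there is $f^1\in\mathcal P_{N+2}$ with $f^1_{yy}(0)$ nonsingular, $\nabla f^1(0)\ne0$ and $I(f^1,0)=I(f^0,0)$, which has the following property. If $\bar f\in\mathcal P_D$ agrees with $f^1$ to order $N+2$ at $0$, then each $f\in\mathcal P_D$ near $\bar f$ has a point $x^*=(0,y^*)$ with $I(f,x^*)=I(f^0,0)$, and $x^*\to0$ as $f\to\bar f$.*

**Proof.** Let $\mathcal V$ be the set of all values $I(f,(0,y))$, over smooth germs in all dimensions. Multiplying $f$ by a nonzero constant multiplies $I$ by that constant. For a sum $f(\tau,y)+\tilde f(\tau,\tilde y)$, moves act separately on $y$ and $\tilde y$, so the values of $I$ add. Hence $\mathcal V$ is a finite-dimensional vector space. Choose a basis $I(h_1,0),\dots,I(h_l,0)$.

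For each $j$, introduce two more $y$-variables $z_j,w_j$, with $z_j$ near $e$, and put

$$\hat h_j=h_j\log z_j+z_jw_j.$$

Its Hessian in the $y$-variables is nonsingular. A move for $\hat h_j$ fixes $z_j$ and acts on the old variables as a move for $h_j$. It changes $z_jw_j$ by $-\nabla h_j^TVt$, which is independent of $z_j$. Therefore

$$I(\hat h_j,(0,0,z_j,0))=I(h_j,0)\log z_j+\text{const}.$$

Add the functions $\hat h_j$, each with its own $y$-variables. Since $\mathcal V$ is a vector space, one further summand makes the value of $I$ at $z_1=\dots=z_l=e$ equal to $I(f^0,0)$. Translate this point to the origin. Summands $y_i^2$ raise the dimension without changing $I$. Let $f^1$ be the Taylor polynomial of degree $N+2$ of the result.

We have $\partial f^1/\partial w_1(0)=e\ne0$, and $y\mapsto I(\bar f,(0,y))\in\mathcal V$ is a submersion at $0$. For every nearby $f$ the corresponding map also takes its values in $\mathcal V$, by the definition of $\mathcal V$. The implicit function theorem finishes the proof. □

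Fix an even $D\ge N+3$ and put $\bar f=f^1+L\|x\|^D$. For $f\in\mathcal P_D$ consider the polynomial in $r$

$$E(r)=r^{-3}\big[f(x+rv)-f(x)-rg(x)^Tv-\tfrac12r^2v^TH(x)v\big].$$

At the three triples $(f,x,v)=(\bar f,0,V(0)u_k)$ we have $E(0)=3/4$, by (11) and (12). For large $L$, its leading coefficient is positive there and

$$E(r)>\tfrac34-\varepsilon\qquad\text{for all }r\ge0. \tag{13}$$

Fix such an $L$. Then (13) and $E(0)<\frac34+\frac\varepsilon2$ hold in a neighborhood of these triples.

Choose a small bounded open neighborhood $\mathcal U$ of $\bar f$ in $\mathcal P_D$. We require that its members be coercive, that $g(x^*)\ne0$, and that $(f,x^*,V(x^*)u_k)$ stay in a compact part of the neighborhood just found. All estimates below are uniform in $f\in\mathcal U$, in the sequences considered, and in the large initial index $k_0$.

### 4.2. Runs that converge to a nonstationary point

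**Lemma 5.** *Let $|\tau_k|\le k^{-a}$ for $k\ge k_0$, and put $t_k=\tau_{k+1}-\tau_k$ and $\hat\vartheta_k=\sum_{i\ge k}|t_i|^2$. There are points $z_k=(\tau_k,y_k)\to x^*$ with $z_{k+1}=z_k+V(z_k)t_k$. They depend continuously on $(\tau_k)$ in the product topology, and*

$$g(z_k)^TV(z_k)t=\tfrac23\kappa\hat\vartheta_k^{\,q}\operatorname{Re}(\bar\tau_kt)+O(k^{-3})|t|, \tag{14}$$

$$t^TS(z_k)t=\hat\vartheta_k^{\,q}|t|^2+\operatorname{Re}(\tau_kt^2)+O(k^{-3})|t|^2. \tag{15}$$

**Proof.** Near $x^*$ use the coordinates $\tau$ and $\tilde y=y-W(x)\tau$. A move from $x$ to $x'$ changes $\tilde y$ by $F=(W(x)-W(x'))\tau'$. As functions of $(\tau,\tau',\tilde y)$, both $F$ and $\partial_{\tilde y}F$ are $O(|\tau|^2+|\tau'|^2)$. Since $2a>1$, the system

$$\tilde y_k=y^*-\sum_{i\ge k}F(\tau_i,\tau_{i+1},\tilde y_i)$$

is a contraction for large $k_0$. This gives the points $z_k$ and their continuity. The same construction for $f^0$ gives points $z_k^0\to0$. By the description of its moves, these have $y_3=y_4=0$ and $\vartheta=\hat\vartheta_k$.

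For each of $f$ and $f^0$, define operators $L_\beta$ by the Taylor expansion $\chi(x+V(x)t)\sim\sum_\beta t^\beta L_\beta\chi(x)$. For a nonempty word $w=\beta_1\cdots\beta_l$ of nonzero multi-indices, put $|w|=\sum|\beta_i|$, $L_w=L_{\beta_1}\cdots L_{\beta_l}$, and

$$\Delta_w(k)=L_wf(z_k)-L_wf^0(z_k^0).$$

The numbers $L_wf(x)$ with $|w|\le N$ are the coefficients of $I(f,x)$. Hence $\Delta_w(k)\to0$ for these words. Since $8a>4$, Taylor's formula gives

$$\Delta_w(k+1)-\Delta_w(k)=\sum_{1\le|\beta|\le7}t_k^\beta\Delta_{\beta w}(k)+O(k^{-4}).$$

Suppose that $\Delta_w=O(k^{-b})$ for all $|w|\le N'$, where $N'\le N$ and $0\le b\le3$. For $|w|\le N'-8$, the increment of $\Delta_w(k)-\sum_{|\beta|=1}\tau_k^\beta\Delta_{\beta w}(k)$ is

$$\sum_{2\le|\beta|\le7}t_k^\beta\Delta_{\beta w}(k)-\sum_{|\beta|=1}\tau_{k+1}^\beta\big(\Delta_{\beta w}(k+1)-\Delta_{\beta w}(k)\big)+O(k^{-4}).$$

This is $O(k^{-2a-b}+k^{-4})$. Summing to infinity and using $a\ge2a-1$, we get

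$$\Delta_w=O\big(k^{-\min[b+2a-1,\,3]}\big).$$

Start with $b=0$ and $N'=N$. Since $2a-1=1/(2q-1)$, after $3(2q-1)$ repetitions we have $\Delta_w=O(k^{-3})$ for $|w|\le24$. Comparison with (11) gives (14) and (15). □

**Lemma 6.** *For large $k_0$ and each $f\in\mathcal U$, there are points $z_k\to x^*$ and numbers $\rho_k$ comparable to $k^{-a}$, $k\ge k_0$, with $\rho_{k+1}/\rho_k\to1$, such that $s_k=z_{k+1}-z_k$ satisfies*

$$s_k=\rho_k(V(x^*)u_k+o(1)),\qquad\ker H(z_k)=\mathbb Rs_k,\qquad g(z_k)^Ts_k=-(\kappa+o(1))\rho_k^3.$$

*Moreover, $x\mapsto H(x)(z_{k+1}-x)$ has a nonsingular derivative at $z_k$.*

**Proof.** For each $k\ge k_0$ take five real unknowns

$$\chi_k\in[2,4],\qquad|\phi_k|\le k^{-1/2},\qquad|\mu_k|,\ |\operatorname{Re}\nu_k|,\ |\operatorname{Im}\nu_k|\le k^{-2}.$$

Define

$$\vartheta_k=\Big[(2q-1)\Big(3k_0+\sum_{j=k_0}^{k-1}\chi_j\Big)\Big]^{-1/(2q-1)},\qquad\rho_k=\vartheta_k^q,\qquad\tau_k=(\rho_k+\mu_k)\zeta_ke^{i\phi_k}-\nu_k.$$

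Then $\rho_k$ is comparable to $k^{-a}$, $\rho_{k+1}/\rho_k=1+O(1/k)$, and $|\tau_k|\le k^{-a}$. Also

$$t_k/\rho_k=\zeta_{k+1}e^{i\phi_{k+1}}-\zeta_ke^{i\phi_k}+O(1/k)=u_k+o(1).$$

Apply Lemma 5 and write (15) as

$$t^TS(z_k)t=(\hat\vartheta_k^{\,q}+\hat\mu_k)|t|^2+\operatorname{Re}\big((\tau_k+\hat\nu_k)t^2\big),\qquad\hat\mu_k,\hat\nu_k=O(k^{-3}).$$

We require $\mu_k-\hat\mu_k=0$ and $\nu_k-\hat\nu_k=0$. We also require that the following two expressions vanish:

$$\vartheta_k-\vartheta_{k+1}-|t_k|^2=\rho_k^2(\chi_k-3+o(1)),$$

$$\arg(-\zeta_ke^{i\phi_k}t_k^2)=2\phi_k+\phi_{k+1}+O(1/k).$$

Each of these five real expressions is continuous in the product topology. For large $k_0$, each is negative when its own unknown is at the lower end of its interval and positive at the upper end. The Poincaré–Miranda theorem [7] states that finitely many functions with this property have a common zero in the box. By compactness of the product, the whole system has a solution.

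At this solution $\hat\vartheta_k=\vartheta_k$, and

$$t^TS(z_k)t=(\rho_k+\mu_k)\big(|t|^2+\operatorname{Re}(\zeta_ke^{i\phi_k}t^2)\big).$$

The kernel of this form is $\mathbb Rt_k$, so $\ker H(z_k)=\mathbb Rs_k$. The formula for $g(z_k)^Ts_k$ follows from (12) and (14).

Finally, the derivative in question is $-(H-H'[s_k])$, where $H'[s_k]$ is the derivative of $H$ along $s_k$. Use the basis formed by the columns of $V(z_k)$ and the $y$-axes. In it, the form $H-H'[s_k]$ has lower block $f_{yy}+O(\rho_k)$ and off-diagonal blocks $O(\rho_k)$. The cubic term of $f(z_k+V(z_k)t)$ tends to $\psi(t)$, so the upper block is

$$\rho_k\big(|t|^2+\operatorname{Re}((\zeta_k-u_k)t^2)+o(1)|t|^2\big).$$

Since $|\zeta_k-u_k|=\sqrt7\ne1$, the Schur complement is nonsingular. □

**Theorem 2.** *Let (8) hold, and let $0\le\eta_k=O(k^{-p})$ with $p>3/2$. For all large $n$ and all large even $D$, there is a nonempty open set of coercive polynomials in $\mathcal P_D$ with the following property. Each of them has a starting point from which Algorithm model 1 converges to a nonstationary point, for every choice of the weights.*

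**Proof.** Take $k_0$ large, and let index $k\ge k_0$ stand for iteration $k-k_0$. Since $3a\le p$, there is $\Lambda>0$, independent of $f\in\mathcal U$, such that

$$\eta_{k-k_0}/\Lambda\le\tfrac\varepsilon2\rho_k^3\qquad(k\ge k_0).$$

The open set will be $\Lambda\,\mathcal U$. As long as Newton directions are taken, running the algorithm on $\Lambda f$ amounts to running it on $f$ with tolerances $\eta/\Lambda$ and constant $c\Lambda$.

Let $f\in\mathcal U$, and take $z_k$ from Lemma 6. Given a closed ball $U_k$ about $z_k$, the implicit function theorem provides a closed ball $U_{k+1}$ about $z_{k+1}$ and a power $\alpha_k$ of $\sigma$, both as small as we wish, such that for every $x'\in U_{k+1}$ the equation

$$H(x)(x'-x)=-\alpha_kg(x)$$

has a solution $x\in U_k$. Choose these inductively, with radii tending to zero. Solve backwards from index $l$ and let $l\to\infty$ along a diagonal subsequence. We obtain $x_k\in U_k$ with $H_ks_k=-\alpha_kg_k$, where now $s_k=x_{k+1}-x_k$.

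If the balls are small enough, Lemma 6 and the choice of $\mathcal U$ give

$$|g_k^Ts_k+\kappa\rho_k^3|<\varepsilon\rho_k^3,\qquad f_{k+1}-f_k-g_k^Ts_k<(\tfrac34+\varepsilon)\rho_k^3. \tag{16}$$

Since $s_k^TH_ks_k=-\alpha_kg_k^Ts_k>0$, inequality (13) with $v=s_k/\rho_k$ gives

$$f(x_k+\xi s_k)-f_k-\xi g_k^Ts_k\ge(\tfrac34-\varepsilon)\xi^3\rho_k^3\qquad(\xi\ge0). \tag{17}$$

We check Step 2. A unit null vector of $H_k$ would be orthogonal to $g_k$, which lies in the range of $H_k$. For small $U_k$ it would also be close to the line $\ker H(z_k)$, which is not orthogonal to $g(z_k)$. So $H_k$ is nonsingular. The vector $-H_k^{-1}g_k=s_k/\alpha_k$ is a descent direction, and it passes the test of Step 2 if $\alpha_k$ was chosen small enough.

We check Step 3. By (9) and (16), $f_{k+1}<f_k+\gamma g_k^Ts_k$, so $\alpha_k$ satisfies (4). By (16) and (17),

$$0<f_k-f_{k+1}\le(\kappa-\tfrac34+2\varepsilon)\rho_k^3.$$

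As $\rho_{k+1}/\rho_k\to1$ and $k_0$ is large, it follows that

$$R_k-f_k+\eta_{k-k_0}/\Lambda\le\big[(M-1)(\kappa-\tfrac34+2\varepsilon)+\varepsilon\big]\rho_k^3.$$

Inequality (10) remains true when $\sigma^{-1}$ is replaced by any larger number $\xi$. With (16) and (17), it shows that every trial step $\xi s_k$ with $\xi\ge\sigma^{-1}$ is rejected.

Thus $(x_k)$ is a run of the algorithm. It converges to $x^*$, and $g(x^*)\ne0$. □

## 5. Conclusions

For generic objectives and bounded runs, enough nonmonotonicity replaces both (2) and (3) in the Newton algorithm of Yu and Pu. If $\eta_k=(k+1)^{-p}$ with $p>1$ and (8) holds, generic convergence from every starting point holds in all dimensions if and only if $p\le3/2$.

Both theorems concern exact arithmetic. Theorem 1 gives no rate and does not exclude saddle points as limits. Theorem 2 uses specially chosen starting points and does not estimate the measure of the set of failing ones.

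## References

[1] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[2] R.H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Program. 99 (2004) 127–148.

[3] M. Fliess, Fonctionnelles causales non linéaires et indéterminées non commutatives, Bull. Soc. Math. France 109 (1981) 3–40.

[4] G.N. Grapiglia, E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072.

[5] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[6] F. Jarre, Ph.L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Program. 158 (2016) 23–34.

[7] W. Kulpa, The Poincaré–Miranda theorem, Amer. Math. Monthly 104 (1997) 545–550.

[8] D.H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, Optim. Methods Softw. 13 (2000) 181–201.

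[9] W.F. Mascarenhas, On the divergence of line search methods, Comput. Appl. Math. 26 (2007) 129–169.

[10] W.F. Mascarenhas, Newton's iterates can converge to non-stationary points, Math. Program. 112 (2008) 327–334.

[11] S. Paternain, A. Mokhtari, A. Ribeiro, A Newton-based method for nonconvex optimization with fast evasion of saddle points, arXiv:1707.08028.

[12] B. Shea, M. Schmidt, Don't be so positive: negative step sizes in second-order methods, arXiv:2411.11224.

[13] W.Y. Sun, J.Y. Han, J. Sun, Global convergence of nonmonotone descent methods for unconstrained optimization problems, J. Comput. Appl. Math. 146 (2002) 89–98.

[14] Z. Yu, D. Pu, A new nonmonotone line search technique for unconstrained optimization, J. Comput. Appl. Math. 219 (2008) 134–144.
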